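# A Short Proof of the Lower-Bound for the Maximin Redundancy in Pattern Coding

Claude

*Autonomous unpublished manuscript*

**Abstract:** Garivier proved that the maximin average redundancy for patterns of memoryless sources, with unrestricted alphabet size, is at least $1.84\,(n/\log n)^{1/3}$ bits once the message length $n$ is large enough. We give a short, self-contained proof of this theorem, consisting of one application of Jensen's inequality under the uniform prior on a simplex. The same argument yields the stronger bound $1.17\,n^{1/3}-\frac23\log n-3$ for every $n\geq 1$. The order $n^{1/3}$ was already known from the work of Acharya, Das and Orlitsky, who obtained the constant $0.3$.

## 1. Introduction

### 1.1. Universal Coding

Let $\theta$ be a probability distribution on a finite or countable alphabet $A$. The memoryless source with marginal $\theta$ gives a string $x\in A^n$ the probability $P_\theta(x)=\prod_{i=1}^n\theta_{x_i}$. Throughout, $\log$ is the binary logarithm and $\ln$ the natural one.

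Up to rounding, a code is a probability distribution $q$ on messages, which spends $-\log q(x)$ bits on $x$ (see [1]). Its *redundancy* is the excess of its expected length over the entropy. When the source is unknown, one may look for the code with the smallest redundancy on the worst source, which is the *minimax* problem. One may also look for the prior on sources that makes the best average redundancy largest, which is the *maximin* problem. A lower-bound for the maximin value is also one for the minimax value.

On a fixed alphabet of size $k\geq2$, both values grow like $\frac{k-1}{2}\log n$ [2,3]. On an infinite alphabet, the memoryless sources admit no universal code [4].

### 1.2. Dictionary and Pattern

One response to this obstruction, proposed in [5] and developed in [6,7], is to describe a string $x$ in two parts:

- its *dictionary*, which lists the distinct symbols of $x$ in the order in which they first occur;
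- its *pattern* $\psi(x)$, which records the rank in the dictionary of each successive symbol of $x$.

For example, "mississippi" has dictionary (m, i, s, p) and pattern 12332332442.

Suppose that $A$ has $k$ symbols. A pattern with $m$ distinct entries comes from exactly $k!/(k-m)!$ strings if $m\leq k$, one for each dictionary, and from none if $m>k$. Hence every probability distribution $q$ on the patterns of length $n$ satisfies

$$\sum_{x\in A^n}q\big(\psi(x)\big)\leq k!. \tag{1}$$

This is the only combinatorial fact that we shall use.

### 1.3. Pattern Coding

The source $P_\theta$ gives a pattern $\psi$ the probability $P^\Psi_\theta(\psi)=\sum_{x:\,\psi(x)=\psi}P_\theta(x)$. In particular,

$$P_\theta(x)\leq P^\Psi_\theta\big(\psi(x)\big). \tag{2}$$

The *expected pattern redundancy* of a distribution $q$ on the patterns of length $n$ is

$$R_\Psi(q,\theta)=\sum_\psi P^\Psi_\theta(\psi)\log\frac{P^\Psi_\theta(\psi)}{q(\psi)}\;\geq 0.$$

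The *maximin pattern redundancy* of the class $\Theta$ of all memoryless sources is

$$R^-_\Psi(n,\Theta)=\sup_{A,\nu}\ \inf_q\ \int R_\Psi(q,\theta)\,\nu(\mathrm d\theta),$$

where $A$ ranges over all alphabets and $\nu$ over all priors on the distributions on $A$.

## 2. Theorem

Shamir [7] proved a lower-bound of order $n^{1/3-\varepsilon}$ on $R^-_\Psi(n,\Theta)$, for every $\varepsilon>0$. Garivier [8, Theorem 1] raised it to $1.84\,(n/\log n)^{1/3}$ for large $n$. Acharya, Das and Orlitsky [9] then placed the expected redundancy between $0.3\,n^{1/3}$ and $n^{1/3}\log^2 n$. Further upper-bounds, covering the worst-case redundancy, are given in [10,11]. We prove Garivier's theorem in the following stronger form.

**Theorem 1.** *For the class $\Theta$ of memoryless sources with unrestricted alphabet size, and for every $n\geq1$,*

$$R^-_\Psi(n,\Theta)\;\geq\;1.17\,n^{1/3}-\tfrac23\log n-3 .$$

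*In particular, for every $n\geq 2^{15}$,*

$$R^-_\Psi(n,\Theta)\;\geq\;1.84\left(\frac{n}{\log n}\right)^{1/3}.$$

The earlier lower-bounds share one plan: construct a large finite family of sources, show that the pattern identifies the source with high probability, and conclude with Fano's inequality. The family comes from grids in [7]. In [8] it comes from integer partitions with small summands, which are counted with the asymptotics of Dixmier and Nicolas and told apart with Bernstein's inequality. In [9] it comes from an error-correcting code, and is analysed under Poisson sampling.

The proof below constructs no such family and never estimates the source from the pattern. It needs no tail bound, no Fano inequality and no redundancy–capacity theorem. Besides (1), (2) and Jensen's inequality, its main step uses only the volume of a simplex, the variance of a binomial variable and the Gaussian integral.

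The two underlying ideas are classical.

- **Paying a factor $k!$ to pass from strings to patterns.** Åberg, Shtarkov and Smeets [5] did this for the *worst-case* redundancy (see the account in [7, Section 3.1]). The same factor appears in Shamir's bounds on pattern entropy [12]. The worst-case redundancy dominates the expected one, so lower-bounds for it do not imply Theorem 1.
- **Bounding the redundancy of strings through the mean square error of an estimator.** This is Shannon's lower bound from rate–distortion theory, which Davisson, McEliece, Pursley and Wallace [2] applied to universal coding. Our use of Jensen's inequality is the usual change-of-measure proof of such bounds.

The contribution of this note is to observe that these ideas combine for the expected redundancy, and remain effective up to alphabets of size of order $n^{1/3}$. The descriptions of the arguments in [2] and [9] are from memory, and the proof does not rely on them.

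## 3. Proof

Fix an integer $k\geq2$, to be chosen at the end, and put $A=\{1,\dots,k\}$ and $d=k-1$. We identify a positive distribution on $A$ with its first $d$ coordinates, that is, with a point of the simplex

$$S=\{\theta\in(0,1)^d:\ \theta_1+\dots+\theta_d<1\}.$$

This simplex has volume $1/d!$ and centroid $(1/k,\dots,1/k)$. Let $W$ be uniform on $S$ and, given $W$, let $X\in A^n$ have distribution $P_W$. Let $q$ be any distribution on the patterns of length $n$. We must bound from below

$$r=\mathbb E\big[R_\Psi(q,W)\big]=\mathbb E\left[\log\frac{P^\Psi_W(\psi(X))}{q(\psi(X))}\right].$$

We may assume that $q(\psi(x))>0$ for all $x\in A^n$, since otherwise $r=\infty$. All expectations below are then finite.

The idea is that the string locates each coordinate of $W$, whose size is about $1/k$, to within about $1/\sqrt{nk}$. This is worth roughly $\frac12\log(n/k)$ bits per coordinate. Discarding the dictionary loses at most $\log k$ bits per coordinate, so a positive amount is left as long as $k^3$ is small compared with $n$.

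We now turn to the proof itself. Let $\hat\theta(x)\in\mathbb R^d$ be the vector of relative frequencies of the symbols $1,\dots,d$ in $x$, and define

$$Z=\frac{q(\psi(X))}{P^\Psi_W(\psi(X))}\,\exp\left(-\frac{nk}{2}\,\big\|W-\hat\theta(X)\big\|^2\right),$$

where $\|\cdot\|$ is the Euclidean norm. We estimate both sides of Jensen's inequality $\mathbb E[\ln Z]\leq\ln\mathbb E[Z]$.

Given $W$, the count $n\hat\theta_j(X)$ is binomial with parameters $n$ and $W_j$. Therefore

$$\mathbb E[\ln Z]=-r\ln2-\frac{nk}{2}\sum_{j=1}^d\frac{\mathbb E[W_j(1-W_j)]}{n}\;\geq\;-r\ln 2-\frac d2, \tag{3}$$

because $\mathbb E[W_j]=1/k$. On the other side, we use (2), then the Gaussian integral and (1):

$$\begin{aligned}
\mathbb E[Z]&=d!\sum_{x\in A^n}q(\psi(x))\int_S\frac{P_\theta(x)}{P^\Psi_\theta(\psi(x))}\,e^{-nk\|\theta-\hat\theta(x)\|^2/2}\,\mathrm d\theta\\
&\leq d!\sum_{x\in A^n}q(\psi(x))\int_{\mathbb R^d}e^{-nk\|u\|^2/2}\,\mathrm du\;\leq\; d!\,k!\left(\frac{2\pi}{nk}\right)^{d/2}.
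\end{aligned}\tag{4}$$

Since $q$ was arbitrary, Jensen's inequality together with (3) and (4) gives

$$R^-_\Psi(n,\Theta)\;\geq\;\frac d2\log\frac{nk}{2\pi e}-\log(d!\,k!). \tag{5}$$

It remains to choose $k$. By concavity of the logarithm,

$$\ln(d!\,k!)=\sum_{i=1}^{d}\big(\ln i+\ln(i+1)\big)\leq2\int_1^k\ln s\,\mathrm ds=2k\ln k-2d.$$

Substituting this into (5), we find

$$R^-_\Psi(n,\Theta)\;\geq\;\frac{k-1}{2}\log\frac{e^3n}{2\pi k^3}-2\log k. \tag{6}$$

This also holds for $k=1$, where the right-hand side is zero.

For $n\leq6$, the first bound of the theorem is negative and there is nothing to prove. For $n\geq7$, put $t=(n/(2\pi))^{1/3}\geq 1$ and take $k=\lfloor t\rfloor$. Then $2\pi k^3\leq n$ and $k-1\geq t-2$, so (6) yields

$$\begin{aligned}
R^-_\Psi(n,\Theta)&\geq\frac{3\log e}{2}\,(t-2)-2\log t\\
&=\frac{3\log e}{2(2\pi)^{1/3}}\,n^{1/3}-\frac23\log n-\Big(3\log e-\frac23\log(2\pi)\Big).
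\end{aligned}$$

The coefficient of $n^{1/3}$ is $1.172\ldots$ and the constant in parentheses is $2.56\ldots$, which proves the first bound.

Finally, the ratio $(\frac23\log n+3)/n^{1/3}$ decreases with $n$ and equals $13/32<0.41$ at $n=2^{15}$. Since $1.84/15^{1/3}<0.75$, every $n\geq2^{15}$ satisfies

$$R^-_\Psi(n,\Theta)\;\geq\;0.76\,n^{1/3}\;\geq\;1.84\left(\frac n{\log n}\right)^{1/3}.\qquad\blacksquare$$
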